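# How Far Ahead Does JEPA Look? Depth Is a Prediction Horizon in Self-Distillation Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Joint Embedding Predictive Architecture (JEPA) is trained to predict a single step, from one view to the next. We show that its representation is governed by a longer horizon, which is set by depth. A linear JEPA with $L$ encoder layers and $K$ predictor layers weights each input direction by how much of it survives $L/K$ steps of the data dynamics. The distortion in this law is independent of depth for generic data and at most polynomial in general, whereas the weights themselves vary exponentially. The covariances need not commute, the cross-covariance need not be symmetric, and the predictor may be conditioned on an action. The mechanism is a matrix Bellman equation with discount factor $L/(L+K)$. Training with a periodically refreshed target performs value iteration on this equation, and a Masked AutoEncoder (MAE) stops after the first iterate. The law also holds when the linear layers sit on a jointly trained nonlinear backbone and training converges without collapse.

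## 1 Introduction

Self-supervised methods that predict in latent space tend to discard detail that reconstruction methods keep [2, 3]. Their loss does not explain this. Because the target is learned, many different encoders solve their own prediction problems equally well, and the choice among them is left to training.

**The diagonal theory.** Littwin et al. [1] studied this choice in deep linear networks. When the covariances are simultaneously diagonal, each feature has a regression coefficient $\rho$. A depth-$L$ JEPA encoder gives it weight $\rho^L$, while MAE gives it weight $\rho^{L/(L+1)}$. In that setting each feature predicts only itself, and the two objectives share the same features by construction. Motion and actions break this structure, since they make one feature predict another. Littwin et al. name general covariances and nonlinear models as the open problems.

**The horizon law.** We show that the exponent $L$ counts time steps. Let $M$ be the matrix that regresses the second view on the first, and let $H=L/K$. The JEPA encoder $\bar W$ satisfies

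$$\|\bar Wu\|\approx\|M^Hu\|\qquad\text{for every input direction }u.$$

The network never sees a trajectory longer than one step. It nevertheless treats a feature as noise when the feature's effect dies out within $H$ steps, even if that feature predicts part of the next view perfectly.

Our contributions are:

1. We prove the horizon law for every data distribution with invertible input covariance, with or without actions (Theorem 4.6). We also give dimension-free bounds on what is suppressed and what stays readable (Theorem 4.5).
2. We show that gradient flow with a slowly refreshed target reaches this representation. We identify the limits of stop-gradient and moving-average training with the same representation (Theorem 4.2).
3. We show that depth moves the learned spectrum monotonically from the singular values of $M$ to the moduli of its eigenvalues (Theorem 4.7). Conditioning the predictor can remove the selective effect of depth altogether (Corollary 5.1).
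4. We extend the law to nonlinear backbones trained on arbitrary finite Markov chains (Theorem 5.2).

## 2 Preliminaries

A sample consists of views $x,y\in\mathbb R^d$ and a condition $c\in\{1,\dots,m\}$ of probability $\pi_c>0$. The condition is shown to the predictor and may be an action or a mask position. The unconditioned case is $m=1$. We assume only finite second moments and $\Sigma_c^{xx}=\mathbb E[xx^\top\mid c]\succ0$. Define

$$M_c=\mathbb E[yx^\top\mid c]\,(\Sigma_c^{xx})^{-1},\qquad \Phi(X)=\sum_cM_c^\top XM_c,\qquad \sigma=\lambda_{\min}(\Phi(I)).$$

The size of a direction $u$ after $n$ steps is measured by

$$\|u\|_n^2=u^\top\Phi^n(I)u=\sum_{c_1,\dots,c_n}\|M_{c_n}\cdots M_{c_1}u\|^2 .$$

For $m=1$ this gives $\|u\|_n=\|M^nu\|$. Norms without subscripts are Euclidean or operator norms.

The network has $N=L+K$ layers, with $L,K\ge1$. The layers $W_1,\dots,W_{N-1}$ are $d\times d$, and $W_N\in\mathbb R^{md\times d}$ stacks one head per condition. Write $W_{b:a}=W_b\cdots W_a$. The encoder is $\bar W=W_{L:1}$. The whole network is $W=W_{N:1}$, with blocks $W^{(c)}$. All layers follow the gradient flow of

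$$\mathcal L=\tfrac12\,\mathbb E\|W^{(c)}x-Ty\|^2,$$

and no gradient passes through the target encoder $T$. MAE is the case $T=I$. For JEPA we consider three rules:

- **Stop-gradient (SG):** $T=\bar W$.
- **Moving average (EMA):** $T=\xi_L\cdots\xi_1$, where $\dot\xi_a=\tau(W_a-\xi_a)$ and $\tau>0$.
- **Refreshed target:** $T=\bar W(t_n)$ on $[t_n,t_{n+1})$, where $t_0=0$ and $t_{n+1}-t_n\ge1$.

The Gram matrix $G=\bar W^\top\bar W$ determines the representation up to an orthogonal map. We compare positive definite matrices in the Thompson metric

$$d_T(A,B)=\min\{t\ge0:\ e^{-t}A\preceq B\preceq e^tA\}.$$

Finally, define the *discount* $\gamma$, the *horizon* $H$, and a geometric time $\nu$ of mean $H$:

$$\gamma=\frac L{L+K},\qquad H=\frac LK=\frac\gamma{1-\gamma},\qquad \Pr(\nu=n)=(1-\gamma)\gamma^n\quad(n\ge0).$$

## 3 The Implicit Bias of Depth

A three-dimensional example shows what changes outside the diagonal setting. Let $x$ be standard Gaussian, and add independent noise so that $y$ is also standard Gaussian:

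$$y_1=\tfrac12x_1+\text{noise},\qquad y_2=\tfrac15x_3+\text{noise},\qquad y_3=x_2 .$$

Feature 2 is the best one-step predictor, with canonical correlation one. MAE gives it the largest weight at every depth.

Take $K=1$ and let $w_i=\|\bar We_i\|$. For JEPA, equation (1) below reads $w_1=(w_1/2)^\gamma$, $w_2=w_3^\gamma$ and $w_3=(w_2/5)^\gamma$. Hence $w_1=2^{-L}$ and $w_2=5^{-L^2/(2L+1)}$.

| $L$ | 1 | 2 | 3 | 4 | $\infty$ |
|---|---|---|---|---|---|
| $w_1^{1/L}$ | 0.500 | 0.500 | 0.500 | 0.500 | 0.500 |
| $w_2^{1/L}$ | 0.585 | 0.525 | 0.502 | 0.489 | 0.447 |

A shallow JEPA ranks the two features as MAE does. From depth four the ranking is reversed, by a factor that grows exponentially with $L$. Feature 2 loses because the feature it predicts is a poor predictor in turn. Such a reversal cannot occur in the diagonal theory, where the ranking by $\rho^L$ is the same at every depth.

## 4 Dynamical Analysis

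We use a scaled orthogonal initialization, as in [1], but require no alignment with the data. All proofs are in the appendix.

**Assumption 4.1.** Initially $W_a=\alpha U_a$ for $a<N$ and $W_N=\beta U_N$. The $U_a$ are arbitrary matrices with $U_a^\top U_a=I$, and $0\le\beta<\alpha$. We write $\delta=\alpha^2-\beta^2$.

Small initialization corresponds to $\delta\to0$. The central object is the equation

$$G=\Phi(G)^\gamma. \tag{1}$$

In the form $\log G=\gamma\log\Phi(G)$ it is a Bellman equation: the log-weight of a feature is the discounted log-weight of what it predicts.

**Theorem 4.2 (Training is value iteration).** *Equation (1) has a largest positive semidefinite solution $G_*$. If $\sigma>0$, it is the unique positive definite solution. Under Assumption 4.1 there is a matrix $G_\delta\succ0$, depending only on $\Phi,L,K,\delta$, with the following properties.*

*(a) $G_\delta$ decreases to $G_*$ as $\delta\downarrow0$. If $\sigma>0$, then $d_T(G_\delta,G_*)\le L\delta\sigma^{-1/K}$.*

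*(b) With a refreshed target, there are $C,\mu>0$, independent of the schedule, such that*

$$d_T(G(t_{n+1}),G_\delta)\le\gamma\,d_T(G(t_n),G_\delta)+Ce^{-\mu(t_{n+1}-t_n)} .$$

*In particular, $G(t_n)\to G_\delta$ whenever $t_{n+1}-t_n\to\infty$.*

*(c) With SG or EMA, if the weights converge, then $G\to G_\delta$.*

*(d) With MAE, $G$ converges, and its limit tends to $\Phi(I)^\gamma$ as $\delta\downarrow0$.*

Thus MAE computes the first iterate of (1) from the identity, and JEPA computes the fixed point. The next result shows that $G_*$ does not depend on the orthogonal initialization. Define the *imbalance* as $\max_a\|W_aW_a^\top-W_{a+1}^\top W_{a+1}\|$. It is zero for the initialization of [1], and at most $\epsilon^2$ for any layers of norm at most $\epsilon$.

**Proposition 4.3 (Other initializations).** *Suppose that SG or EMA training converges from weights of imbalance at most $\epsilon^2$.*

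*(a) If every limiting layer has singular values at least $s>0$, then $\sigma>0$ and the limit satisfies $d_T(G,G_*)\le LN\epsilon^2/(2s^2)$.*

*(b) If $m=1$ and $\epsilon=0$, the limit satisfies $G\preceq G_*$. This holds for layers of any widths and ranks.*

We call a stationary point *attracting* if every trajectory that starts close enough converges exponentially to a nearby stationary point.

**Proposition 4.4 (Stability).** *Stationary points satisfying the conservation laws of Assumption 4.1 exist. Each is attracting for EMA with small enough $\tau$. If $m=1$, $M$ is invertible and $\Sigma^{xx}$ commutes with $G_\delta$ (as it does for whitened inputs), each is attracting for SG and for EMA with any $\tau$.*

### 4.1 Horizon Analysis

Let $\|u\|_*=(u^\top G_*u)^{1/2}$ be the length of the embedding of $u$. The first main theorem holds in every dimension with no constants.

**Theorem 4.5 (Suppression and retention).**

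*(a) For every $u$,*

$$\log\|u\|_*\le\mathbb E_\nu\log\|u\|_\nu .$$

*(b) If $0\preceq X\preceq I$ and $\Phi(X)\succeq rX$ with $r>0$, then $G_*\succeq r^HX$.*

*(c) If $m=1$ and $M$ is invertible, then for every $v$,*

$$\log\|G_*^{-1/2}v\|\le\mathbb E_\nu\log\|(M^\nu)^{-\top}v\| .$$

By (a), a perturbation that fades as $\|u\|_n\le C\rho^n$ is embedded with length at most $C\rho^H$, whichever features it passes through on the way. By (b), features that jointly predict themselves are retained. In (c), $\|G_*^{-1/2}v\|$ is the norm of the linear probe that reads $v^\top x$ from the embedding. So reading a feature from the embedding is no harder, in geometric mean, than reading it from the $\nu$-step forecast.

The second main theorem determines the geometry from both sides. Let $A\#_tB=A^{1/2}(A^{-1/2}BA^{-1/2})^tA^{1/2}$ be the weighted geometric mean, and let $F_n=\Phi^n(I)$.

**Theorem 4.6 (Horizon law).**

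*(a) Let $m=1$ and let $M$ be invertible. Then $G_*$ is the discounted geometric mean of the Gram matrices of all forecasts:*

$$G_*=\lim_{n\to\infty}F_0\#_\gamma\big(F_1\#_\gamma(\cdots(F_{n-1}\#_\gamma F_n))\big).$$

*Suppose also that $M=P\Lambda P^{-1}$ is diagonalizable over $\mathbb C$, and let $\kappa=\|P\|\|P^{-1}\|$. Then for every integer horizon $H$ and every $u$,*

$$\kappa^{-1}\|M^Hu\|\le\|u\|_*\le\kappa\,\|M^Hu\| .$$

*(b) For arbitrary $M_1,\dots,M_m$ there are $b$ and $H_0$, depending only on these matrices, such that for every integer $H\ge H_0$ and every $u$,*

$$H^{-b}\|u\|_H\le\|u\|_*\le H^b\|u\|_H .$$

*A polynomial factor is necessary already for a $2\times2$ Jordan block.*

These bounds are multiplicative and uniform in $u$. They therefore determine the exponentially small weights as well as the large ones.

When $K=1$, the limit $\delta\to0$ is not needed. In that case $G_\delta$ is exactly the matrix $G_*$ of the family $M_1,\dots,M_m,\sqrt\delta I$ (Appendix A.1).

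### 4.2 Comparing Representations: JEPA vs. MAE

Let $m=1$. MAE learns $(M^\top M)^\gamma$, so it ranks the right singular vectors of $M$ by singular value at every depth. For JEPA, define the *effective regression coefficients* $\rho_i(H)=\lambda_i(G_*)^{1/(2H)}$, in decreasing order. For positive diagonal $M$ they equal its entries, and with $K=1$ we recover both fixed points of [1]. In general they depend on depth.

**Theorem 4.7 (From singular values to eigenvalues).** *Let $M$ be invertible. For every $k$, the product $\rho_1(H)\cdots\rho_k(H)$ is nonincreasing in $H$. The $\rho_i(H)$ tend to the singular values of $M$ as $H\to0$, and to the moduli of its eigenvalues as $H\to\infty$.*

A JEPA with a much deeper predictor than encoder therefore ranks features by one-step influence, as MAE does. A JEPA with a light predictor ranks them by persistence.

## 5 Generative Models

### 5.1 Actions and Augmentations

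Theorem 4.6(b) shows that depth can suppress a direction exponentially, relative to the others, only if that direction fades faster over sequences of conditions. This can fail for every direction at once.

**Corollary 5.1.** *Let $d\ge2$, and suppose that $M_1,\dots,M_m$ have no common invariant subspace other than $0$ and $\mathbb R^d$. Then $G_*\succ0$, and its condition number is bounded independently of $L$ and $K$.*

For example, let $y=M_cx$ for orthogonal augmentations $M_c$ drawn independently of $x$. If the predictor sees $c$, then $G_*=m^HI$ and nothing is suppressed. If it does not, the regression matrix is $\bar M=\sum_c\pi_cM_c$. When $\bar M$ is symmetric and invertible, $G_*=|\bar M|^{2H}$. This agrees with the observation that conditioned predictors give equivariant representations, while unconditioned ones give invariant representations [12].

### 5.2 Nonlinear Backbones on Markov Chains

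Let $z_0,z_1,\dots$ be any Markov chain on a finite set, with $z_0$ of full support. Let $h_\vartheta$ be any smooth network with values in $\mathbb R^d$, and take the encoder $f=\bar Wh_\vartheta$. We train $\vartheta$ and the linear layers jointly on $\frac12\mathbb E\|Wh_\vartheta(z_0)-f(z_1)\|^2$, with the gradient stopped at $f(z_1)$. Let $\mathrm{TV}_n(z,z')$ be the total variation distance between the laws of $z_n$ started from $z$ and from $z'$.

**Theorem 5.2.** *Suppose that the linear layers start with imbalance at most $\epsilon^2$ and that training converges. Suppose that at the limit their singular values are at least $s>0$, and that the Jacobian of $\vartheta\mapsto(h_\vartheta(z))_z$ is onto. Let $h$ be the limiting backbone, $h_n(z)=\mathbb E[h(z_n)\mid z_0=z]$, and $\lambda=e^{LN\epsilon^2/(4s^2)}$. Then*

$$\|f(z)-f(z')\|\le\lambda\,e^{\mathbb E_\nu\log\|h_\nu(z)-h_\nu(z')\|}\le\lambda\operatorname{diam}(h)\,e^{\mathbb E_\nu\log\mathrm{TV}_\nu(z,z')} .$$

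*Suppose also that the chain is stationary and reversible, that $\Sigma=\mathbb E[h(z_0)h(z_0)^\top]\succ0$, and that $H$ is an integer. Then $\|f(z)-f(z')\|$ is within a factor $\lambda\sqrt{\operatorname{cond}\Sigma}$ of $\|h_H(z)-h_H(z')\|$.*

The Jacobian condition says that the tangent kernel of the backbone is positive definite. The theorem shows that two states are embedded close together when their futures are hard to distinguish at horizon $H$. In the reversible case the embedding is a diffusion map [17] of the backbone's features, with diffusion time $L/K$.

## 6 Related Work

**Theory of self-distillation.** The closest works are [1] and Ponce et al. [4]. Building on Tian et al. [5], Ponce et al. study equilibria and their stability for one encoder layer and one predictor layer, with general covariances. At zero weight decay their equilibrium equation is the case $L=K=m=1$ of (1). Other analyses determine which subspaces are learned [6, 7, 8] or when training escapes collapse [9]. In particular, Voelcker et al. [7] associate latent prediction with eigenvectors and reconstruction with singular vectors. We determine the whole metric at every depth, and Theorem 4.7 makes these two regimes the endpoints of one family.

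**Horizons and predictors.** JEPAs have been observed to favor slow features [10], and predictor depth trades retained content against latent geometry [11]. TD-JEPA [13] puts a discount into the loss, whereas here one arises from a one-step loss. Liu et al. [14] found that repeated distillation from refreshed teachers forgets the initial teacher, which is consistent with the contraction in Theorem 4.2.

**Tools.** The conservation laws are standard [15], and using a smaller last layer to force convergence follows Wu et al. [16]. Equations like (1) go back to Bushell [18], and solving them by contraction is classical [19, 20]. Implicitly defined operator monotone functions like our $\psi$ were studied by Uchiyama [21]. The flag of subspaces in Appendix A.4 extends the one in Nayak's theorem on $|M^n|^{1/n}$ [22]. To our knowledge, the link between depth and horizon and the bounds of Theorems 4.5–4.7 are new.

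## 7 Limitations

Global convergence is proved only for refreshed targets, and the period required by our proof grows as $\delta^{-(N-1)}$. For SG and EMA we identify the limit and prove local attraction under the stated conditions, but we do not prove convergence from initialization. The depths $L$ and $K$ count linear layers, and Theorem 5.2 does not say whether nonlinear layers add to the horizon. Apart from Proposition 4.3(b), the linear layers have no bottleneck. We study population gradient flow without normalization or weight decay, and we report no experiments.

## 8 Discussion and Future Work

A JEPA student fits a target built from its own encoder. Gradient flow spreads that fit evenly over the layers, so the encoder takes a fraction $L/(L+K)$ of it and passes that fraction to the next target. This recursion turns one-step prediction into discounted multi-step prediction.

The law suggests a direct experiment. For video sampled at interval $\Delta t$, the representation should depend mainly on the physical horizon $L\,\Delta t/K$. Halving the interval should then be offset by doubling the depth ratio. The main theoretical question left open is how much a nonlinear or residual layer contributes to the horizon.

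## Appendix A: Proofs

We use the following standard facts [19, 23].

- The function $x^t$ is operator monotone for $0\le t\le1$.
- The metric $d_T$ is complete and invariant under invertible congruences.
- On Hermitian positive definite matrices, $\#_t$ is monotone in both arguments and commutes with invertible congruences. Also $(aA)\#_t(bB)=a^{1-t}b^t(A\#_tB)$.

The last item implies

$$d_T(A\#_tB,A'\#_tB')\le(1-t)\,d_T(A,A')+t\,d_T(B,B'). \tag{2}$$

Let $\mathcal R(T)$ stack the blocks $TM_c$, so that $\mathcal R(T)^\top\mathcal R(T)=\Phi(T^\top T)$. Put $E=\mathcal R(T)-W$, and define the positive definite operator $\mathcal S$ by $(\mathcal SE)^{(c)}=\pi_cE^{(c)}\Sigma_c^{xx}$. Up to a term independent of $W$, the loss is $\frac12|E|^2$, where $|E|^2=\langle E,\mathcal SE\rangle$. The flow is

$$\dot W_a=W_{N:a+1}^\top(\mathcal SE)\,W_{a-1:1}^\top. \tag{3}$$

Thus $\dot W_aW_a^\top=W_{a+1}^\top\dot W_{a+1}$. Each matrix $W_aW_a^\top-W_{a+1}^\top W_{a+1}$ is therefore conserved, however the target and the inputs move.

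### A.1 Proof of Theorem 4.2

**The encoder is a function of the whole network.** Under Assumption 4.1 the conserved matrices vanish, except for the last, which equals $\delta I$. Let $Q=W_1^\top W_1$. Successive polar decompositions give orthogonal matrices $O_a$, with $O_0=I$, and an isometry $U$ such that

$$W_a=O_aQ^{1/2}O_{a-1}^\top\quad(a<N),\qquad W_N=U(Q-\delta I)^{1/2}O_{N-1}^\top,\qquad Q\succeq\delta I. \tag{4}$$

Let $\chi(q)=q^{N-1}(q-\delta)$ for $q\ge\delta$, and define $\psi$ on $[0,\infty)$ by $\psi(\chi(q))=q^L$. Then $G=Q^L$ and $W^\top W=\chi(Q)$. Hence, at all times,

$$G=\psi(W^\top W). \tag{5}$$

**Properties of $\psi$.** The function $\psi$ is smooth on $[0,\infty)$, is at least $\delta^L$, and increases with $\delta$. If $x=\chi(q)$, then $x^{1/N}\le q\le x^{1/N}+\delta$. So $\psi(x)\to x^\gamma$ locally uniformly as $\delta\downarrow0$. For $t\ge1$ we have $\chi(t^{1/N}q)\ge t\chi(q)$, which gives

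$$\psi(tx)\le t^\gamma\psi(x). \tag{6}$$

The function $\psi$ is also operator monotone. Indeed, $g=q^N$ is the unique solution in $[\delta^N,\infty)$ of $g=x+\delta g^{1-1/N}$. The iterates $g_0=\delta^N$ and $g_{j+1}=x+\delta g_j^{1-1/N}$ increase to it, and each is an operator monotone function of $x$. Hence so are $g$ and $\psi=g^\gamma$.

**Fixed points and (a).** The map $\mathcal B_\delta=\psi\circ\Phi$ is monotone. By (6) it is a $\gamma$-contraction of the positive definite cone in $d_T$. Let $G_\delta$ be its fixed point. Iterating the map shows that, for $X\succeq0$,

$$X\preceq\mathcal B_\delta X\ \Rightarrow\ X\preceq G_\delta,\qquad\qquad\mathcal B_\delta X\preceq X\ \Rightarrow\ G_\delta\preceq X .$$

Hence $G_\delta$ decreases as $\delta\downarrow0$, and its limit $G_*$ solves (1). Since $x^\gamma\le\psi(x)$, we also obtain

$$0\preceq X\preceq\Phi(X)^\gamma\ \Rightarrow\ X\preceq G_*. \tag{7}$$

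So $G_*$ is the largest solution.

Suppose $\sigma>0$. Then $\mathcal B_0X=\Phi(X)^\gamma$ is also a $\gamma$-contraction of the positive definite cone. Since $(H+1)\gamma=H$, (7) gives $G_*\succeq\sigma^HI$, so $G_*$ is its unique fixed point.

Put $Q_*=G_*^{1/L}\succeq\sigma^{1/K}I$ and $t=1+\delta\sigma^{-1/K}$. Then $tQ_*-\delta I\succeq Q_*$, and so

$$\Phi(t^LG_*)=t^LQ_*^N\preceq\chi(tQ_*).$$

Applying $\psi$ gives $\mathcal B_\delta(t^LG_*)\preceq t^LG_*$. Thus $G_*\preceq G_\delta\preceq t^LG_*$, which proves (a).

When $K=1$, the identity $\chi(G_\delta^{1/L})=\Phi(G_\delta)$ reads $G_\delta=(\Phi(G_\delta)+\delta G_\delta)^\gamma$. This proves the remark after Theorem 4.6.

**Parts (b) and (d).** Let $\mu=\delta^{N-1}\lambda_{\min}(\mathcal S)$. While $T$ is frozen, (3) and (4) give

$$\tfrac{d}{dt}\tfrac12|E|^2\le-\|\dot W_N\|_F^2\le-\delta^{N-1}\|\mathcal SE\|_F^2\le-\mu|E|^2 .$$

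So $|E|$ decays at rate $\mu$, and by (4) all layers stay bounded. Taking $T=I$ and using (5) proves (d).

For (b), let $w_n=|W(t_n)|$. By (5), $|\mathcal R(\bar W(t_n))|\le C_1(1+w_n^\gamma)$. Therefore

$$w_{n+1}\le e^{-\mu}w_n+2C_1(1+w_n^\gamma).$$

As $\gamma<1$, the sequence is bounded uniformly over schedules. It follows that

$$W(t_{n+1})^\top W(t_{n+1})=\Phi(G(t_n))+O(e^{-\mu(t_{n+1}-t_n)}).$$

The matrix function $\psi$ is Lipschitz in Frobenius norm on bounded sets, and its values are at least $\delta^LI$. So (5) gives

$$d_T\big(G(t_{n+1}),\mathcal B_\delta G(t_n)\big)\le Ce^{-\mu(t_{n+1}-t_n)}.$$

The contraction property now gives (b).

**Part (c).** A limit of an autonomous flow is stationary, so $T=\bar W$ and $\dot W_N=0$. Since $W_{N-1:1}$ is invertible, $E=0$. Then (5) reads $G=\mathcal B_\delta G$. ∎

### A.2 Proof of Proposition 4.3

**(a)** As above, $E=0$. So $\Phi(G)=W^\top W\succ0$, and $\sigma>0$.

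Let $A_a=W_{a:1}^\top W_{a:1}$, with $A_0=I$, and let $\eta=\epsilon^2/s^2$. Fix $0<a<N$, and put $C=W_aW_a^\top$ and $D=W_{a+1}^\top W_{a+1}$. Conservation gives $d_T(C,D)\le\eta$.

The matrices $A_{a-1},A_a,A_{a+1}$ are the images of $C^{-1},I,D$ under congruence by $W_{a:1}$. Since $I=C^{-1}\#_{1/2}C$, (2) gives

$$d_T(A_a,\,A_{a-1}\#_{1/2}A_{a+1})\le\eta/2 .$$

Let $e_a=d_T(A_a,A_N^{a/N})$. By (2) again, $e_a\le(\eta+e_{a-1}+e_{a+1})/2$. The sequence $e_a-\eta a(N-a)/2$ is therefore convex. It vanishes at $0$ and $N$, so it is nonpositive.

At $a=L$ this says $d_T(G,\mathcal B_0G)\le\eta LK/2$. Since $\mathcal B_0$ is a $\gamma$-contraction and $1-\gamma=K/N$, we get $d_T(G,G_*)\le\eta LN/2$.

**(b)** Zero imbalance gives $A_a=(W_1^\top W_1)^a$ for any widths, so $G=(W^\top W)^\gamma$. The equation $W_1^\top\dot W_1=0$ gives $W^\top E\,\Sigma^{xx}=0$, and hence $W^\top E=0$. Thus

$$\Phi(G)=(W+E)^\top(W+E)\succeq W^\top W,$$

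and (7) applies. ∎

### A.3 Proof of Theorem 4.5

**(a)** Let $R_0=uu^\top$ and $R_{n+1}=\sum_cM_cR_nM_c^\top$, so that $\operatorname{tr}R_n=\|u\|_n^2$. Let $a_n=\operatorname{tr}(R_nG_*)$. Hölder's inequality in an eigenbasis of $\Phi(G_*)$ gives

$$a_n=\operatorname{tr}\big(R_n\Phi(G_*)^\gamma\big)\le(\operatorname{tr}R_n)^{1-\gamma}\big(\operatorname{tr}R_n\Phi(G_*)\big)^\gamma=\|u\|_n^{2(1-\gamma)}a_{n+1}^\gamma .$$

Iterating,

$$\|u\|_*^2=a_0\le a_n^{\gamma^n}\prod_{j<n}\|u\|_j^{2(1-\gamma)\gamma^j}.$$

Both $a_n$ and $\|u\|_n$ grow at most exponentially. Hence $\limsup a_n^{\gamma^n}\le1$, and $\mathbb E_\nu\log\|u\|_\nu$ is well defined in $[-\infty,\infty)$. Let $n\to\infty$.

**(b)** We have $\Phi(r^HX)^\gamma\succeq(r^{H+1}X)^\gamma=r^HX^\gamma\succeq r^HX$. Apply (7).

**(c)** Inverting (1) gives $G_*^{-1}=(M^{-1}G_*^{-1}M^{-\top})^\gamma$. So $G_*^{-1}$ is the positive definite solution of (1) for the matrix $M^{-\top}$. Apply (a) to it. ∎

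### A.4 Proof of Theorem 4.6

**(a)** We have $\mathcal B_0X=I\#_\gamma(M^\top XM)$. By congruence invariance, the nested mean in the statement equals $\mathcal B_0^nI$, which tends to $G_*$.

Put $Z_t=P^{-*}|\Lambda|^{2t}P^{-1}$. Then

$$\|P^{-1}\|^{-2}Z_n\preceq F_n\preceq\|P\|^2Z_n,\qquad Z_t\#_\gamma Z_{t'}=Z_{(1-\gamma)t+\gamma t'} .$$

The nested mean of $Z_0,\dots,Z_n$ is therefore $Z_{\mathbb E\min(\nu,n)}$, which tends to $Z_H$. Monotonicity gives

$$\|P^{-1}\|^{-2}Z_H\preceq G_*\preceq\|P\|^2Z_H .$$

The matrix $F_H$ obeys the same bounds, so $\kappa^{-2}F_H\preceq G_*\preceq\kappa^2F_H$.

**(b)** Define the *rate* of $u$ as $r(u)=\limsup_n\|u\|_n^{2/n}$. Each set $\{u:r(u)\le r\}$ is a subspace. It is invariant under every $M_c$, because $\|M_cu\|_n\le\|u\|_{n+1}$. So nonzero vectors have finitely many rates $r_1<\dots<r_k$, and the sets $\mathcal F_j=\{u:r(u)\le r_j\}$ form an invariant flag

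$$0=\mathcal F_0\subset\mathcal F_1\subset\dots\subset\mathcal F_k=\mathbb R^d .$$

Let $\Pi_j$ project orthogonally onto $\mathcal F_j\cap\mathcal F_{j-1}^\perp$. It suffices to show that, for large $H$, both $G_*$ and $F_H$ are within polynomial factors of $\sum_jr_j^H\Pi_j$.

*Upper bound.* The trace of $F_n$ on $\mathcal F_j$ satisfies a linear recurrence in $n$ and has exponential rate at most $r_j$.

If $r_j=0$, this trace is eventually zero. Then $F_H$ vanishes on $\mathcal F_j$ for large $H$, and so does $G_*$ by Theorem 4.5(a).

If $r_j>0$, then $\|u\|_n^2\le C(n+1)^{b_1}r_j^n\|u\|^2$ for all $n$ and all $u\in\mathcal F_j$. Theorem 4.5(a) and Jensen's inequality give

$$\|u\|_*^2\le C(H+1)^{b_1}r_j^H\|u\|^2\qquad(u\in\mathcal F_j).$$

For general $u$, apply the triangle inequality to $u=\sum_j\Pi_ju$.

*Lower bound.* Fix $j$ with $r_j>0$. Let $M_c'$ be the compression of $M_c$ to $\mathcal V=\mathcal F_{j-1}^\perp$, and mark the associated objects with primes. Since $\mathcal F_{j-1}$ is invariant, $\Phi(X)=\Phi'(X)$ for $X$ supported on $\mathcal V$.

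Let $\omega_n$ be the maximum of $\|\cdot\|_n$ on the unit ball of $\mathcal F_{j-1}$. Expand a product of the block triangular matrices $M_c$ according to the step at which it enters $\mathcal F_{j-1}$. For $v\in\mathcal V$ this gives

$$\|v\|_n\le\|v\|_n'+C\sum_{i=1}^n\omega_{n-i}\|v\|_{i-1}' .$$

Hence $r(v)\le\max(r'(v),r_{j-1})$, where $r_0=0$. Every nonzero $v\in\mathcal V$ has $r(v)\ge r_j$, and so $r'(v)\ge r_j$.

We claim that for $0<r<r_j$ there is $X\succ0$ on $\mathcal V$ with $\Phi'(X)\succ rX$. Otherwise the convex cone $\{\Phi'(X)-rX:X\succ0\}$ misses the open positive definite cone. A separating hyperplane then gives a nonzero $R\succeq0$ with $\sum_cM_c'RM_c'^\top\preceq rR$. Any nonzero $v$ with $vv^\top\preceq R$ would have $r'(v)\le r$, a contradiction.

Therefore the function

$$\ell(r)=\max\{\ell:\ \ell I\preceq X\preceq I\text{ and }\Phi'(X)\succeq rX\text{ for some }X\text{ on }\mathcal V\}$$

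is positive on $(0,r_j)$. It is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function of one variable grows at most polynomially at infinity [24, §2.6]. Applying this to $1/\ell(r_j(1-1/H))$, we get $\ell(r)\ge H^{-b_2}$ for $r=r_j(1-1/H)$ and large $H$.

Take the maximizing $X$ and extend it by zero. Theorem 4.5(b) gives $G_*\succeq r^HX$. We also have $F_H\succeq\Phi^H(X)\succeq r^HX$. So both matrices dominate $\frac14H^{-b_2}r_j^H\Pi_j$. Averaging over $j$ completes the lower bound.

*Necessity of a polynomial factor.* Let $M=I+J$ with $J=e_1e_2^\top$ in dimension two. Suppose that $C^{-1}F_H\preceq G_*\preceq CF_H$. Then $B=G_*^{1/2}M^{-H}$ has condition number at most $C$, and

$$V:=G_*^{1/2}MG_*^{-1/2}=I+BJB^{-1}.$$

The nilpotent matrix $BJB^{-1}$ is orthogonally similar to $tJ$ for some $t\ge1/C$. Hence $\|V\|^2\ge1+1/C$. On the other hand, (1) gives $V^\top V=G_*^{1/H}$, and Theorem 4.5(a) gives $\|G_*\|\le(1+H)^2$. So $1+1/C\le(1+H)^{2/H}$, which forces $C=\Omega(H/\log H)$. ∎

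### A.5 Proofs of Theorem 4.7, Corollary 5.1 and Theorem 5.2

**Theorem 4.7.** The exterior power $\wedge^kG_*$ solves (1) for $\wedge^kM$. It therefore suffices to treat $\rho_1$.

Scaling $M$ by $t$ scales $G_*$ by $t^{2H}$, so we may assume $\rho_1(H)=1$. Then $G_*\preceq I$. For $\gamma'>\gamma$,

$$\Phi(G_*)^{\gamma'}=G_*^{\gamma'/\gamma}\preceq G_* .$$

Iterating the map with discount $\gamma'$ shows that its fixed point is at most $G_*\preceq I$. This proves monotonicity.

For the limits, let $V=G_*^{1/2}MG_*^{-1/2}$. Since $V^\top V=G_*^{1/H}$, we have $\rho_1(H)=\|V\|$. Theorem 4.5 gives $\sigma^HI\preceq G_*\preceq\|M\|^{2H}I$, so $V\to M$ as $H\to0$.

Next, $\|V\|$ is at least the spectral radius $\varrho$ of $M$. For every $\varrho'>\varrho$ we have $\|M^n\|\le C\varrho'^n$, and Theorem 4.5(a) gives $\rho_1(H)\le C^{1/H}\varrho'$. So $\rho_1(H)\to\varrho$ as $H\to\infty$. ∎

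**Corollary 5.1.** By the Perron–Frobenius theorem for cones, $\Phi(X)=rX$ for some $r\ge0$ and some $X\succeq0$ with $\|X\|=1$. The kernel of $X$ is invariant under every $M_c$, so $\ell=\lambda_{\min}(X)>0$. The $M_c$ are not all zero, so $r>0$.

Now $F_n\preceq\ell^{-1}\Phi^n(X)\preceq\ell^{-1}r^nI$. Parts (a) and (b) of Theorem 4.5 give $\ell r^HI\preceq G_*\preceq\ell^{-1}r^HI$. ∎

**Theorem 5.2.** Stationarity in $\vartheta$ and surjectivity of the Jacobian give

$$W^\top\big(Wh(z)-\bar Wh_1(z)\big)=0\qquad\text{for every }z.$$

Both $W$ and $\bar W$ are invertible. So $h_1=Mh$ for the invertible matrix $M=\bar W^{-1}W$, and the Markov property gives $h_n=M^nh$.

We also have $W^\top W=M^\top GM$, and the imbalance is conserved. The proof of Proposition 4.3(a) therefore gives $\lambda^{-2}G_*\preceq G\preceq\lambda^2G_*$. Theorem 4.5(a) with $u=h(z)-h(z')$ yields the first inequality. An optimal coupling of the two laws of $z_n$ yields the second.

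In the reversible case, $M\Sigma=\mathbb E[h(z_1)h(z_0)^\top]$ is symmetric. So $\Sigma^{-1/2}M\Sigma^{1/2}$ is symmetric, and Theorem 4.6(a) applies with $\kappa=\sqrt{\operatorname{cond}\Sigma}$. ∎

### A.6 Proof of Proposition 4.4

For existence, take $Q=G_\delta^{1/L}$, set $W_a=Q^{1/2}$ for $a<N$, and set $W_N=\mathcal R(Q^{L/2})Q^{-(N-1)/2}$. With $T=\bar W$ we have $E=0$ and $W_N^\top W_N=Q-\delta I$.

**Reduction to a linear system.** Let $J$ and $\bar J$ be the derivatives of $W$ and $\bar W$ with respect to their layers. By (4), $JJ^\top\succeq\delta^{N-1}I$. Let $\mathcal D=JJ^\top\mathcal S$, which has positive spectrum. Let $\mathcal P$ be the encoder component of $J^\top(JJ^\top)^{-1}$.

Under EMA, put $F=(W_a-\xi_a)_{a\le L}$. The pair $(E,F)$ obeys a linear system whose coefficients depend continuously on the weights. At the stationary point this system is

$$\dot E=-\mathcal DE+\tau\mathcal R\bar JF,\qquad\dot F=\mathcal P\mathcal DE-\tau F. \tag{8}$$

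Under SG it is $\dot E=(\mathcal R\bar J\mathcal P-I)\mathcal DE$, with $F=0$.

It suffices to prove that these constant systems are exponentially stable. A quadratic Lyapunov function then remains valid in a neighborhood. The weights move at speed $O(|E|+\|F\|)$, so a nearby trajectory stays in that neighborhood and converges exponentially.

**The feedback contracts.** By (4), orthogonal changes of basis make $W_a=Q^{1/2}$ for $a<N$, with $Q=\operatorname{diag}(q_i)$ and $W=U\chi(Q)^{1/2}$. Write $[g]_{ij}$ for the divided difference of a function $g$ at $q_i,q_j$. Move the weights with velocity $J^\top\Omega$, and put $Z=W_N^\top\Omega$. Summing over layers gives

$$\dot{\bar W}_{ij}=q_i^{(K-1)/2}[q^L]_{ij}Z_{ij},\qquad(W_N^\top\dot W)_{ij}=[\chi]_{ij}Z_{ij}. \tag{9}$$

Let $x_i=\chi(q_i)$, and let $\circ$ denote the entrywise product. By (9), if $U^\top\dot W=Y\chi(Q)^{1/2}$, then

$$\bar J\mathcal P\dot W=(\Gamma\circ Y)\bar W,\qquad\Gamma_{ij}=\sqrt{\frac{x_ix_j}{\psi(x_i)\psi(x_j)}}\;\frac{\psi(x_i)-\psi(x_j)}{x_i-x_j},$$

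where the last quotient is $\psi'(x_i)$ when $x_i=x_j$.

By Löwner's theorem, the divided differences of an operator monotone function form a positive semidefinite matrix [23]. So $\Gamma\succeq0$. By (6), $\Gamma_{ii}\le\gamma$. Hence $|\Gamma_{ij}|\le\gamma$, and Schur's multiplier bound gives $\|\Gamma\circ Y\|\le\gamma\|Y\|$.

For $\dot W=\mathcal R(X\bar W)$ we have $Y=U^\top(I_m\otimes X)U$, so $\|Y\|\le\|X\|$. Therefore $\bar J\mathcal P\mathcal R$ has spectral radius at most $\gamma$, and so does $\mathcal K=\mathcal P\mathcal R\bar J$.

**Small $\tau$.** In the variable $F'=F+\mathcal PE$, system (8) becomes

$$\dot E=-\mathcal DE+\tau\mathcal R\bar J(F'-\mathcal PE),\qquad\dot F'=\tau(\mathcal K-I)(F'-\mathcal PE).$$

Add quadratic Lyapunov functions for $-\mathcal D$ and $\mathcal K-I$. The derivative of the sum is at most

$$-|E|^2-\tau\|F'\|^2+C\tau\big(|E|^2+|E|\,\|F'\|\big),$$

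which is negative definite for small $\tau$.

**The commuting case.** We may take $\Sigma^{xx}$ diagonal as well. Now $U$ is orthogonal and $\chi(Q)$ is invertible. On the invariant subspace $\{E=0,\ \bar JF=0\}$, system (8) acts as $-\tau$.

On the quotient, write $E=UR\,\chi(Q)^{1/2}$ and $\bar JF=X\bar W$. Put $D_{ij}=[\chi]_{ij}\Sigma^{xx}_{jj}>0$. By (9),

$$\dot R=-D\circ R+\tau U^\top XU,\qquad\dot X=\Gamma\circ D\circ R-\tau X .$$

With $a=\|D\circ R\|_F$ and $b=\tau\|X\|_F$,

$$\tfrac d{dt}\big(\langle R,D\circ R\rangle+\tau\|X\|_F^2\big)\le-2a^2-2b^2+2(1+\gamma)ab\le-(1-\gamma)(a^2+b^2).$$

Under SG, $\dot R=-D\circ R+U^\top(\Gamma\circ D\circ R)U$, so $\frac d{dt}\langle R,D\circ R\rangle\le-2(1-\gamma)a^2$. ∎
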